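# The Exact Cost of a Directed Communication Network in Distributed TD Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider policy evaluation by agents that share a state, receive different rewards, and communicate over a directed network. Yang, Zhao and Liu showed that their algorithm PP-DTD has mean squared error $\mathcal O(T^{-1})$, with a network-dependent constant and, for Markovian samples, a projection step. We sharpen this result to second order. Without projection, the error of PP-DTD equals that of single-agent averaged temporal difference (TD) learning up to $\mathcal O(T^{-2})$. A least-squares variant with essentially the same messages has error $\operatorname{tr}\Sigma/T+\mathcal O(T^{-2})$, where $\Sigma$ is the Polyak–Ruppert covariance. We then determine, with its exact constant, the gap between the best distributed protocol and the best centralized estimator. On a fixed graph the gap is asymptotic to an explicit multiple of $T^{-2}$. On time-varying networks, our formula gives a necessary and sufficient condition for the rate $\mathcal O(T^{-1})$. All results cover i.i.d. and Markovian samples.

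## I. Introduction

Reinforcement learning builds decision rules from observed transitions and rewards. In multi-agent reinforcement learning (MARL), these observations are spread over a team: all agents see the state, but each sees only its own reward. Evaluating the joint policy therefore requires communication.

The usual tool is TD learning with linear function approximation [2]. Doan et al. [3] give finite-time bounds for projected distributed TD(0) on undirected graphs. Sun et al. [4] treat the unprojected method under i.i.d. and Markovian sampling. For one agent, Mou et al. [5] and Durmus et al. [6] obtain bounds whose leading term is governed by the Polyak–Ruppert covariance. Chen et al. [7] expand the mean squared error to second order for linear recursions with additive Markovian noise. In distributed optimization, Pu et al. [8] confine the network to a $T^{-2}$ term in their bound for distributed SGD, and prove sharpness for that algorithm.

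On directed graphs, Lin et al. [9] analyze a push-sum form of TD learning. Liang et al. [10] prove linear speedup for stochastic Push-Pull optimization, and Wang et al. [11] show that it can fail on time-varying graphs. The closest work is by Yang, Zhao and Liu [1]. Their PP-DTD combines Push-Pull [12] with recursive momentum [13] and attains $\mathcal O(T^{-1})$, the order of single-agent TD. This leaves open how much accuracy the network takes away. We know of no earlier result that determines this loss over all protocols. Our contributions are the following.

- (i) We remove the projection and the cap on the initial step-size from the $\mathcal O(T^{-1})$ statements of [1, Theorems 1 and 2]. We replace their bound by an expansion with remainder $\mathcal O(T^{-2})$, and improve the consensus error from $\mathcal O(T^{-1})$ to $\mathcal O(T^{-3})$ (Theorem 1). A variant without step-sizes reaches $\operatorname{tr}\Sigma/T+\mathcal O(T^{-2})$ (Theorem 2).
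- (ii) We give a formula for the cost of an arbitrary directed network. One algorithm pays this cost over centralized least-squares TD on every instance (Theorem 3). The same formula is the gap between the optimal distributed and centralized risks, with no restriction on the protocol (Theorem 4).

Section II describes the model and algorithms, Section III contains the analysis, and Section IV evaluates the cost in examples.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. We write $\mathrm{MSE}(\theta)=\mathbb E\|\theta-\theta^*\|^2$. The stationary expectation is $\mathbb E_\mu$, and $\psi$ is *centered* if $\mathbb E_\mu\psi=0$. Constants $C,c>0$ and $\varrho\in(0,1)$ may change between lines. They depend on the instance and, in Theorems 1 and 2, on the weights and algorithm parameters, but never on time.

## II. Problem formulation and algorithms

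We use the finite multi-agent Markov decision process of [1], with $n$ agents, fixed policies and discount factor $\gamma\in[0,1)$. The state chain has transition matrix $P$ and stationary law $d_\pi$. Let $\mathcal X$ be the support of $\mu(s,s')=d_\pi(s)P(s,s')$.

The sample at time $t\ge1$ is $\xi_t=(x_t,R_t)$, where $x_t=(s_t,s_t')$ and $R_t=(r_t^1,\dots,r_t^n)\in[0,r_{\max}]^n$. Agent $i$ observes $(x_t,r^i_t)$. In the *i.i.d. setting* the $x_t$ are independent with law $\mu$. In the *Markovian setting* $s_{t+1}=s_t'$, and $s_1$ has any law. In both, given all the transitions, the $R_t$ are independent with laws $p_{x_t}$, and $p_x$ has finite support $\mathcal R_x$. Different agents' rewards may be dependent.

With features $\phi(s)\in\mathbb R^d$ and $\bar r=\frac1n\sum_i r^i$, put
$$A(\xi)=\phi(s)(\phi(s)-\gamma\phi(s'))^\top,\qquad g^i(\theta;\xi)=r^i\phi(s)-A(\xi)\theta,\qquad \bar g=\tfrac1n\textstyle\sum_i g^i .$$
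The projected Bellman equation has the solution $\theta^*=A^{-1}\mathbb E_\mu[\bar r\phi(s)]$, where $A=\mathbb E_\mu A(\xi)$.

For centered $\zeta$, let $\Gamma_l(\zeta)=\mathbb E_\mu[\zeta(\xi_{l+1})\zeta(\xi_1)^\top]$ and $\Gamma(\zeta)=\Gamma_0+\sum_{l\ge1}(\Gamma_l+\Gamma_l^\top)$. The Polyak–Ruppert covariance is
$$\Sigma=A^{-1}\Gamma(\varepsilon)A^{-\top},\qquad \varepsilon(\xi)=\bar g(\theta^*;\xi).$$

Given weights $\mathbf W=[w_{ij}]$ and $\mathbf M=[m_{ij}]$, unprojected PP-DTD starts from deterministic $\theta_0^i$ and $y^i_0=q^i_0=0$, and iterates
$$\begin{aligned}
\theta^i_{t+1}&=\textstyle\sum_jw_{ij}(\theta^j_t+\alpha_ty^j_t),\\
q^i_{t+1}&=(1-\beta_t)\big(q^i_t-g^i(\theta^i_t;\xi_{t+1})\big)+g^i(\theta^i_{t+1};\xi_{t+1}),\\
y^i_{t+1}&=\textstyle\sum_jm_{ij}(y^j_t+q^j_{t+1}-q^j_t).
\end{aligned}\tag{1}$$

Our two algorithms imitate centralized least-squares TD (LSTD) [14]. Every agent can compute $\hat A_T=\frac1T\sum_{t\le T}A(\xi_t)$. Let $H_T=\hat A_T^{-1}$ if this inverse exists and has norm at most $T$, and $H_T=0$ otherwise. The centralized estimate is
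$$\theta^{\rm c}_T=\frac{H_T}{T}\sum_{t\le T}\bar r_t\phi(s_t).$$

**Algorithm 1 (PP-LSTD).** Agent $i$ starts from $b^i_0=y^i_0=\tilde y^i_0=0\in\mathbb R^{d+1}$. At time $t$:

1. Update $\hat A_t$ and $b^i_t=\big(\frac1t\sum_{k\le t}r^i_k\phi(s_k),\,1\big)$.
2. Set $y^i_t=\sum_jm_{ij}(y^j_{t-1}+b^j_t-b^j_{t-1})$.
3. Set $\tilde y^i_t=\sum_jw_{ij}(\tilde y^j_{t-1}+y^j_t-y^j_{t-1})$.
4. Divide the first $d$ coordinates of $\tilde y_t^i$ by the last, multiply by $H_t$, and output the result $\theta_t^{i,\rm pp}$. Output $0$ if the last coordinate vanishes.

Steps 2 and 3 send two vectors, as (1) does. The normalizing coordinate is borrowed from push-sum [15]. Local memory is $\mathcal O(d^2)$.

The second algorithm runs on an arbitrary *network*, meaning any deterministic schedule of directed links and delays.

**Definition 1.** Fix an agent $i$ and a time $T$. Let $t_j\le T$ be the largest $t$ such that a message sent by $j$ after observing sample $t$ can reach $i$ by time $T$, possibly through other agents. Take $t_j=0$ if there is none, and $t_i=T$. We call $(t_j)$ the *profile* and set
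$$\tau=\min_jt_j,\qquad \delta=\frac1\tau-\frac1T,\qquad J_t=\{j:t_j\ge t\}.$$

**Algorithm 2 (Relay-LSTD).** Agents forward all rewards they learn, labelled by origin and time. At time $T$, agent $i$ does the following.

1. Relabel the agents so that $T=t_1\ge\dots\ge t_n=\tau$, and set $L=\lfloor\sqrt\tau\rfloor$.
2. For $1\le k<n$, let $\hat m_k(\xi)$ be the average of $\bar r_t$ over those $t\le L$ for which $(x_t,r_t^1,\dots,r_t^k)$ agrees with $\xi$, or $0$ if there are none. Set $\hat m_0=0$ and $\hat m_n=\bar r$.
3. With $N_k(x)=\#\{L<t\le t_k:x_t=x\}$, output
$$\theta^{i,\rm rel}_T=\frac{H_T}T\Big[\sum_{t\le L}\bar r_t\phi(s_t)+\sum_{k=1}^n\sum_{t=L+1}^{t_k}\frac{N_1(x_t)}{N_k(x_t)}(\hat m_k-\hat m_{k-1})(\xi_t)\,\phi(s_t)\Big].\tag2$$

Step 2 learns to predict the team reward from the rewards that arrive first. Step 3 is the difference estimator of multi-phase sampling, a design that goes back to Neyman [16]. It is also a form of augmented weighting for monotone missing data [17]. On a fixed graph, each link carries at most $n$ rewards per step.

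## III. Convergence analysis

Assumption 1 is in force throughout. Assumption 2 is needed only in Section III-A. Both come from [1].

**Assumption 1.** $P$ is irreducible and aperiodic, $\|\phi(s)\|\le1$, and the least eigenvalue $\omega$ of $\mathbb E_\mu[\phi(s)\phi(s)^\top]$ is positive.

**Assumption 2.** $\mathbf W$ is row stochastic, $\mathbf M$ is column stochastic, and both have positive diagonals. The graphs of $\mathbf W$ and $\mathbf M^\top$ have spanning trees with a common root.

**Lemma 1** ([12]). *Under Assumption 2 there are probability vectors $\mathbf u,\mathbf v$ with $\mathbf u^\top\mathbf W=\mathbf u^\top$, $\mathbf M\mathbf v=\mathbf v$ and $\nu:=n\mathbf u^\top\mathbf v>0$. The matrices $\tilde{\mathbf W}=\mathbf W-\mathbf 1\mathbf u^\top$ and $\tilde{\mathbf M}=\mathbf M-\mathbf v\mathbf 1^\top$ have spectral radius less than $1$.*

Stationarity and the Cauchy–Schwarz inequality give $\theta^\top A\theta\ge\lambda\|\theta\|^2$ with $\lambda=(1-\gamma)\omega$.

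In both settings, $(\xi_t)$ is a finite, irreducible, aperiodic chain. Let $\mathcal K$ be its kernel. For centered $\psi$ we use the standard bounds
$$\|\mathcal K^k\psi\|_\infty\le C\varrho^k\|\psi\|_\infty,\qquad
\mathbb P\Big(\Big\|\frac1\ell\sum_{t=k+1}^{k+\ell}\psi(\xi_t)\Big\|>\epsilon\|\psi\|_\infty\Big)\le Ce^{-c\ell\epsilon^2}.\tag3$$
The second follows from the first by the Poisson equation and Azuma's inequality. We also use $\sum_{k=1}^t\varrho^{t-k}(t-k+1)k^{-a}=\mathcal O(t^{-a})$ for $a\geq 0$.

### A. Convergence analysis under Push-Pull communication

We proceed in three steps:

- (i) expand the covariance of a recursion with slow and fast variables (Lemma 2);
- (ii) put PP-DTD in that form (Theorem 1);
- (iii) compare Algorithm 1 with LSTD (Lemma 3 and Theorem 2).

Fix any $t_0>0$ and let $h_t=1/(t+t_0)$.

**Lemma 2.** *Let $z_t,f_t$ be functions of $\xi_1,\dots,\xi_t$ satisfying*
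$$\begin{aligned}z_{t+1}&=z_t+h_t\big[\zeta(\xi_{t+1})-B(\xi_{t+1})z_t+F(\xi_{t+1})f_t+e_t\big],\\ f_{t+1}&=\Lambda f_t+h_t\zeta'(\xi_{t+1})+e_t',\end{aligned}$$
*with $\|e_t\|+\|e'_t\|\le Ch_t(\|z_t\|+\|f_t\|)$. Suppose that $\zeta$ is centered, $\Lambda$ has spectral radius less than $1$, and all eigenvalues of $B=\mathbb E_\mu B(\xi)$ have real part greater than $1$. Then*
$$\mathbb E\|f_t\|^2=\mathcal O(t^{-2}),\qquad \mathbb E[z_tz_t^\top]=Z/t+\mathcal O(t^{-2}),$$
*where $Z$ is the solution of $BZ+ZB^\top-Z=\Gamma(\zeta)$.*

*Proof.* **Step 1: moments.** Fix $\kappa>1$ below the real parts of the eigenvalues of $B$. In a suitable inner product $\langle z,Bz\rangle\ge\kappa\langle z,z\rangle$, so $I-hB$ has norm at most $1-\kappa h+Ch^2$ there. Hence
$$\Big\|\prod_{l=k}^{t-1}(I-h_lB)\Big\|\le C(k/t)^\kappa\qquad(1\le k\le t).\tag4$$

Let $a_t=1+\max_{k\le t}\|z_k\|_{L^2}$, which is finite. In a norm in which $\Lambda$ contracts, the term $Ch_t\|f_t\|$ is absorbed for large $t$. This gives $\|f_t\|_{L^2}\le Ca_t/t$, and then $\|z_{t+1}-z_t\|_{L^2}\le Ca_t/t$.

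We apply the Poisson-equation correction [18]. Set
$$G(z,\xi)=\zeta(\xi)-(B(\xi)-B)z,\qquad \hat G(z,\cdot)=\sum_{k\ge1}\mathcal K^kG(z,\cdot),\qquad \tilde z_t=z_t+h_t\hat G(z_t,\xi_t).$$
Then $\tilde z_{t+1}=(I-h_tB)\tilde z_t+h_tD_{t+1}+E_t$, where
$$\begin{aligned}D_{t+1}&=(G+\hat G)(z_t,\xi_{t+1})-\hat G(z_t,\xi_t),\\
E_t&=h_t^2B\hat G(z_t,\xi_t)+h_t(F(\xi_{t+1})f_t+e_t)+h_{t+1}\hat G(z_{t+1},\xi_{t+1})-h_t\hat G(z_t,\xi_{t+1}).\end{aligned}$$
The $D_{t+1}$ are martingale differences with $\|D_{t+1}\|_{L^2}\le Ca_t$. Since $\hat G$ is affine in $z$, we have $\|E_t\|_{L^2}\le Ca_t/t^2$. By (4) and orthogonality,
$$\|z_t\|_{L^2}\le Ca_t\Big[\frac1t+\Big(\sum_{k\le t}\frac{(k/t)^{2\kappa}}{k^2}\Big)^{1/2}+\sum_{k\le t}\frac{(k/t)^\kappa}{k^2}\Big]\le \frac{Ca_t}{\sqrt t}.$$
Beyond some time $t_*$ the right side is at most $a_t/2$, so $a_t\le\max(a_{t_*},2)$. Taking expectations in the recursion for $\tilde z_t$ removes the martingale term. Altogether,
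$$\|z_t\|_{L^2}^2+\|\mathbb Ez_t\|+\|f_t\|_{L^2}+\|z_{t+1}-z_t\|_{L^2}=\mathcal O(1/t).\tag5$$

**Step 2: correlations.** We claim that, uniformly over scalar functions $|\psi|\le1$,

- (a) $\mathbb E[\psi(\xi_t)z_t]=\mathcal O(t^{-1})$;
- (b) $\mathbb E[\psi(\xi_t)z_tz_t^\top]=\mathcal O(t^{-2})$ if $\psi$ is centered;
- (c) $\mathbb E[\psi(\xi_t)f_tz_t^\top]=\mathcal O(t^{-2})$.

By the Markov property, each bound extends to bounded functions of later samples, centered in the case of (b).

For centered $\psi$ and any adapted sequence $X_t$, telescoping gives
$$\mathbb E[\psi(\xi_t)X_t]=\mathbb E[\mathcal K^{t-1}\psi(\xi_1)X_1]+\sum_{k=1}^{t-1}\mathbb E\big[\mathcal K^{t-k-1}\psi(\xi_{k+1})(X_{k+1}-X_k)\big].\tag6$$
Claim (a) follows from (5) for constant $\psi$, and from (3), (5) and (6) for centered $\psi$.

Write $z_{k+1}-z_k=h_k(\zeta_{k+1}+\eta_k)$ with $\zeta_{k+1}=\zeta(\xi_{k+1})$. By (5) and (a),
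$$\|\eta_k\|_{L^2}=\mathcal O(k^{-1/2}),\qquad \mathbb E[\psi(\xi_{k+1})\eta_k]=\mathcal O(k^{-1}).\tag7$$
The increment of $z_kz_k^\top$ is $h_k(\zeta_{k+1}z_k^\top+z_k\zeta_{k+1}^\top)$ plus a term of $L^1$ norm $\mathcal O(k^{-2})$. By (a), the $k$th summand of (6) with $X_k=z_kz_k^\top$ is $\mathcal O(\varrho^{t-k}k^{-2})$. This proves (b).

For (c), unrolling gives $f_t=\sum_{k=1}^{t-1}\Lambda^{t-1-k}h_k\zeta'(\xi_{k+1})$ up to $\mathcal O(t^{-3/2})$ in $L^2$. That error contributes $\mathcal O(t^{-2})$. Replacing $z_t$ by $z_k$ and using (5) and (a), we get $\mathbb E[\psi(\xi_t)\zeta'(\xi_{k+1})z_t^\top]=\mathcal O((t-k)/k)$. Summing over $k$ proves (c).

**Step 3: covariance.** Let $S_t=\mathbb E[z_tz_t^\top]$ and $\Gamma_l=\Gamma_l(\zeta)$. By (3), (6) and (7),
$$\mathbb E[\zeta_{t+1}z_t^\top]=\sum_{k=1}^{t-1}h_k\big(\Gamma_{t-k}+\mathcal O(\varrho^{t-k}/k)\big)+\mathcal O(\varrho^t)=h_t\sum_{l\ge1}\Gamma_l+\mathcal O(t^{-2}).$$
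Claims (b) and (c) give $\mathbb E[\eta_tz_t^\top]=-BS_t+\mathcal O(t^{-2})$. By (7), the second moment matrix of $\zeta_{t+1}+\eta_t$ is $\Gamma_0+\mathcal O(1/t)$. Therefore
$$S_{t+1}=(I-h_tB)S_t(I-h_tB)^\top+h_t^2\Gamma(\zeta)+\mathcal O(t^{-3}).$$
The sequence $h_tZ$ satisfies the same relation, because $h_{t+1}=h_t-h_t^2+\mathcal O(t^{-3})$. By (4) and $\kappa>1$,
$$\|S_t-h_tZ\|\le C\sum_{k\le t}(k/t)^{2\kappa}k^{-3}=\mathcal O(t^{-2}).\qquad\blacksquare$$

We compare PP-DTD with one agent that sees $\bar r_t$, runs TD(0), and averages its iterates:
$$\chi^{\rm sa}_{t+1}=\chi^{\rm sa}_t+\alpha h_t\bar g(\chi^{\rm sa}_t;\xi_{t+1}),\qquad \theta^{\rm sa}_{t+1}=\theta^{\rm sa}_t+\beta h_t(\chi^{\rm sa}_t-\theta^{\rm sa}_t).\tag8$$
A connection between recursive momentum and averaging is discussed in [19].

**Theorem 1.** *Under Assumptions 1 and 2, run (1) with $\alpha_t=\alpha h_t/\nu$ and $\beta_t=\beta h_t$, where $\alpha\lambda>1$ and $\beta>1$. Let $Z_1$ solve $\alpha(AZ_1+Z_1A^\top)-Z_1=\alpha^2\Gamma(\varepsilon)$, and set*
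$$\Sigma_{\alpha,\beta}=\frac{\beta^2}{2\beta-1}\big(K^{-1}Z_1+Z_1K^{-\top}\big),\qquad K=\alpha A+(\beta-1)I.$$
*In both sampling settings, the following hold for every agent $i$.*

*(i)* $\mathrm{MSE}(\theta^i_T)=\operatorname{tr}\Sigma_{\alpha,\beta}/T+\mathcal O(T^{-2})=\mathrm{MSE}(\theta^{\rm sa}_T)+\mathcal O(T^{-2})$.

*(ii) With $\bar\theta_t=\sum_ju_j\theta_t^j$ and $\bar q_t=\frac1n\sum_jq^j_t$,*
$$\mathbb E\|\theta^i_T-\bar\theta_T\|^2=\mathcal O(T^{-3}),\qquad \mathbb E\|y^i_T-nv_i\bar q_T\|^2=\mathcal O(T^{-2}).$$
*Moreover, $\mathbb E\|q^i_T-g^i(\theta^i_T)\|^2=\mathcal O(T^{-1})$, where $g^i(\theta)=\mathbb E_\mu g^i(\theta;\xi)$.*

*Proof.* Stack the agents' vectors as rows of $\Theta_t,\mathbf Q_t,\mathbf Y_t$. Column stochasticity gives $\mathbf 1^\top\mathbf Y_t=n\bar q_t^\top$. Define
$$\mathbf U_t=\frac{\Theta_t-\mathbf 1\bar\theta_t^\top}{\alpha_t},\qquad \mathbf U_t^\perp=\mathbf U_t-\mathbf a\bar q_t^\top,\qquad \mathbf Y_t^\perp=\mathbf Y_t-n\mathbf v\bar q_t^\top,$$
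where $\mathbf a$ solves $\tilde{\mathbf W}(\mathbf a+n\mathbf v)=\mathbf a$. Since $\alpha_t/\alpha_{t+1}=1+h_t$, (1) yields
$$\begin{aligned}
\mathbf U^\perp_{t+1}&=(1+h_t)\big[\mathbf a\bar q_t^\top+\tilde{\mathbf W}(\mathbf U_t^\perp+\mathbf Y_t^\perp)\big]-\mathbf a\bar q_{t+1}^\top,\\
\mathbf Y^\perp_{t+1}&=\tilde{\mathbf M}(\mathbf Y^\perp_t+\mathbf Q_{t+1}-\mathbf Q_t),\\
\Theta_{t+1}-\Theta_t&=\alpha_t\big[\nu\mathbf 1\bar q_t^\top+\mathbf 1\mathbf u^\top\mathbf Y_t^\perp+\tilde{\mathbf W}(\mathbf U_t^\perp+\mathbf Y_t^\perp)-\mathbf U_t^\perp\big].
\end{aligned}\tag9$$

Take $f_t=(\mathbf U_t^\perp,\mathbf Y_t^\perp)$. The last line says that $\theta^i_{t+1}-\theta^i_t=h_t(\alpha\bar q_t+L_if_t)$ for fixed linear maps $L_i$. With $\chi_t=\bar\theta_t+(\alpha/\beta)\bar q_t$, the second line of (1) becomes
$$q^i_{t+1}-q^i_t=h_t\big[\beta(g^i(\chi_t;\xi_{t+1})-q^i_t)-A(\xi_{t+1})L_if_t-\beta\alpha_tA(\xi_{t+1})U^i_t\big].\tag{10}$$

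Let $q^i_*=\mathbb E_\mu[(r^i-\bar r)\phi(s)]=g^i(\theta^*)$ and $\tilde q_t^i=q^i_t-\bar q_t-q^i_*$. Take
$$z_t=(\chi_t-\theta^*,\ \bar\theta_t-\theta^*,\ \tilde q_t^1,\dots,\tilde q^n_t).$$
Both $\bar q_t$ and $\mathbf U_t$ are linear in $(z_t,f_t)$, so the last term in (10) is an admissible $e_t$. Apart from that term and the terms linear in $f_t$, the pair $(\chi_t,\bar\theta_t)$ obeys (8), and $\tilde q^i_t$ has increment
$$\beta h_t\big[(r^i_{t+1}-\bar r_{t+1})\phi(s_{t+1})-q^i_*-\tilde q^i_t\big].$$
Substituting (10) into (9) gives the recursion for $f_t$. Thus Lemma 2 applies with
$$B=\begin{bmatrix}\alpha A&0&0\\-\beta I&\beta I&0\\0&0&\beta I\end{bmatrix},\qquad \Lambda=\begin{bmatrix}\tilde{\mathbf W}&\tilde{\mathbf W}\\0&\tilde{\mathbf M}\end{bmatrix},$$
and the first two blocks of $\zeta$ are $(\alpha\varepsilon,0)$.

Solving for $Z$ block by block gives $Z_{11}=Z_1$, $KZ_{12}=\beta Z_1$ and $(2\beta-1)Z_{22}=\beta(Z_{12}+Z_{12}^\top)$. Hence $Z_{22}=\Sigma_{\alpha,\beta}$. Lemma 2 applies to (8) with $f_t=0$ and gives the same blocks.

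Part (ii) follows because $\theta^i_t-\bar\theta_t=\alpha_tU^i_t$ and $q_t^i-g^i(\theta_t^i)=\tilde q_t^i+\bar q_t+A(\theta_t^i-\theta^*)$. Finally, replacing $\bar\theta_T$ by $\theta^i_T$ changes the mean squared error by $\mathcal O(T^{-1/2}T^{-3/2})$. This proves (i). ∎

For step-sizes of order $1/t$, the conditions in [1] imply $\alpha\lambda\ge8$ and $\beta\ge2$, so Theorem 1 covers all those choices. The network enters the leading term only through the scale $\nu$ of the step-size. As $\alpha\to\infty$, $\Sigma_{\alpha,\beta}$ tends to $\beta^2\Sigma/(2\beta-1)$, which approaches $\Sigma$ as $\beta\downarrow1$. We next attain $\Sigma$ itself.

**Lemma 3.** *Let $\bar\varepsilon_T=\frac1T\sum_{t\le T}\varepsilon(\xi_t)$. Then $\|H_T-A^{-1}\|_{L^4}=\mathcal O(T^{-1/2})$, $\|\theta^{\rm c}_T-\theta^*-A^{-1}\bar\varepsilon_T\|_{L^2}=\mathcal O(T^{-1})$, and*
$$\mathrm{MSE}(\theta^{\rm c}_T)=\operatorname{tr}\Sigma/T+\mathcal O(T^{-2}).$$

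*Proof.* Let $T\ge2/\lambda$. The event $\|\hat A_T-A\|>\lambda/2$ has probability at most $Ce^{-cT}$, and it is negligible because $\|H_T\|\le T$. Outside it, $H_T=\hat A_T^{-1}$ and $\theta^{\rm c}_T-\theta^*=H_T\bar\varepsilon_T$. By (3), $\hat A_T-A$ and $\bar\varepsilon_T$ are $\mathcal O(T^{-1/2})$ in every $L^q$. Expanding the inverse gives the first two claims and
$$\theta^{\rm c}_T-\theta^*=A^{-1}\bar\varepsilon_T-A^{-1}(\hat A_T-A)A^{-1}\bar\varepsilon_T+\mathcal O(T^{-3/2})\quad\text{in }L^2.$$

For $k\le l$, (3) gives $\mathbb E[\varepsilon(\xi_l)\varepsilon(\xi_k)^\top]=\Gamma_{l-k}(\varepsilon)+\mathcal O(\varrho^l)$. So the first term has second moment $\operatorname{tr}\Sigma/T+\mathcal O(T^{-2})$.

A product of three centered functions at times $k\le l\le m$ has expectation $\mathcal O(\varrho^{m-l}(\varrho^{l-k}+\varrho^k))$. These bounds sum to $\mathcal O(T)$, so the cross term of the first two terms is $\mathcal O(T^{-2})$. The remaining terms are $\mathcal O(T^{-2})$ by Cauchy–Schwarz. ∎

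**Theorem 2.** *Under Assumptions 1 and 2, in both sampling settings and for every agent $i$,*
$$\mathrm{MSE}(\theta^{i,\rm pp}_T)=\operatorname{tr}\Sigma/T+\mathcal O(T^{-2}).$$

*Proof.* Unrolling Algorithm 1 gives $\tilde y^i_T=\sum_{k\le T}\sum_j(\mathbf K_{T-k})_{ij}(b^j_k-b^j_{k-1})$, where by Lemma 1
$$\mathbf K_l=\mathbf W^{l+1}\mathbf M+\sum_{m=1}^l\mathbf W^{l-m+1}(\mathbf M^{m+1}-\mathbf M^m)=\frac\nu n\mathbf 1\mathbf 1^\top+\mathcal O(\varrho^l).$$
The last coordinate of $\tilde y_T^i$ is deterministic and equals $\nu+\mathcal O(\varrho^T)$.

The first $d$ coordinates of $b^j_k-b^j_{k-1}$ have norm at most $C/k$. They equal $\psi^j(\xi_k)/k+\mathcal O(k^{-3/2})$ in $L^2$, where $\psi^j$ is the centered version of $r^j\phi(s)$. By Lemma 3, for large $T$,
$$\theta^{i,\rm pp}_T-\theta^{\rm c}_T=A^{-1}\sum_{k\le T}\sum_j\frac{c_{Tkj}}k\psi^j(\xi_k)+\mathcal O(T^{-3/2})\quad\text{in }L^2,$$
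with deterministic $c_{Tkj}=\mathcal O(\varrho^{T-k})$.

This difference has second moment $\mathcal O(T^{-2})$. Also $\mathbb E[\psi^j(\xi_k)\bar\varepsilon_T^\top]=\mathcal O(1/T)$ by (3). By Lemma 3, the expected inner product of the difference with $\theta^{\rm c}_T-\theta^*$ is therefore $\mathcal O(T^{-2})$ as well. ∎

### B. Convergence analysis under arbitrary directed communication

We now drop Assumption 2. For a set $J$ of agents, write $R^J=(r^j)_{j\in J}$ and $m_J=\mathbb E_\mu[\bar r\mid x,R^J]$.

**Definition 2.** The *cost* of a profile with $\tau\ge1$ is
$$\boxed{\ \mathcal C_T=\sum_{t=\tau+1}^T\frac{V(J_t)}{t(t-1)},\qquad V(J)=\mathbb E_\mu\big[\|A^{-1}\phi(s)\|^2(\bar r-m_J)^2\big].\ }$$

Each sample is charged for the part of its team reward that cannot be predicted from what has arrived. The weights $1/(t(t-1))$ sum to $\delta$.

**Theorem 3.** *In both sampling settings there is a constant $C$, independent of the network and of $T$, such that whenever $\tau\ge1$,*
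$$\big|\mathrm{MSE}(\theta^{i,\rm rel}_T)-\mathrm{MSE}(\theta^{\rm c}_T)-\mathcal C_T\big|\le C\delta/\sqrt\tau .$$

*Proof.* If $\tau=T$, then (2) telescopes to $\theta^{\rm c}_T$. Otherwise $\delta\ge1/(\tau(\tau+1))$. Both estimates have norm at most $C\|H_T\|$, which is bounded in $L^4$. We may therefore assume $\tau\ge\max(16,2/\lambda)$.

Let $\mathcal E$ be the event that $\|\hat A_T-A\|\le\lambda/2$ and $N_k(x)\ge\mu(x)t_k/2$ for all $k,x$. By (3), $\mathbb P(\mathcal E^c)\le Ce^{-c\tau}$. Hence $\mathcal E^c$ contributes $\mathcal O(\delta/\sqrt\tau)$ to each mean squared error.

**Step 1: an exact identity.** Condition on all transitions and on $R_1,\dots,R_L$, and work on $\mathcal E$. Fix $x=(s,s')$. The rewards at the visits to $x$ after time $L$ are i.i.d. with law $p_x$. Let $\mathsf a_k\psi$ be the average of $\psi$ over the first $N_k=N_k(x)$ of these visits.

By summation by parts, the contribution of $x$ to $\theta_T^{i,\rm rel}-\theta_T^{\rm c}$ is $H_T\phi(s)N_1/T$ times
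$$\sum_{k=1}^n\mathsf a_k(\hat m_k-\hat m_{k-1})-\mathsf a_1\bar r=\sum_{k=2}^n(\mathsf a_k-\mathsf a_{k-1})(\bar r-\hat m_{k-1}).$$
The samples are nested, so $\operatorname{Cov}(\mathsf a_k\psi,\mathsf a_l\psi')=\operatorname{Cov}_{p_x}(\psi,\psi')/N_{\min(k,l)}$. Thus the summands on the right have mean zero and are uncorrelated with each other and with $\mathsf a_1\bar r$. Different $x$ are independent. The conditional difference of the two mean squared errors is consequently
$$\sum_x\sum_{k=2}^n\frac{N_{k-1}-N_k}{t_{k-1}t_k}\,\Xi_{x,k},\tag{11}$$
where
$$\Xi_{x,k}=\|H_T\phi(s)\|^2\,\frac{N_1^2}{T^2}\,\frac{t_{k-1}t_k}{N_{k-1}N_k}\operatorname{Var}_{p_x}(\bar r-\hat m_{k-1}).$$

**Step 2: its expectation.** Let $J=\{1,\dots,k-1\}$. By orthogonality,
$$\operatorname{Var}_{p_x}(\bar r-\hat m_{k-1})=\mathbb E_{p_x}(\bar r-m_J)^2+\operatorname{Var}_{p_x}(m_J-\hat m_{k-1}).$$
Each possible value of $(x,R^J)$ occurs at least $cL$ times by time $L$, except with probability $Ce^{-cL}$. Given these occurrences, $\hat m_{k-1}$ averages independent bounded variables with mean $m_J$. So the last variance has expectation $\mathcal O(1/L)=\mathcal O(\tau^{-1/2})$.

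Also, $N_k/t_k-\mu(x)$ and $H_T-A^{-1}$ are $\mathcal O(\tau^{-1/2})$ in $L^1$, and all factors of $\Xi_{x,k}$ are bounded on $\mathcal E$. Hence
$$\mathbb E\Big|\Xi_{x,k}\mathbf 1_{\mathcal E}-\|A^{-1}\phi(s)\|^2\,\mathbb E_{p_x}(\bar r-m_J)^2\Big|=\mathcal O(\tau^{-1/2}).$$

Finally, $N_{k-1}-N_k$ lies in $[0,t_{k-1}-t_k]$ and has mean $(t_{k-1}-t_k)(\mu(x)+\mathcal O(\varrho^\tau))$. The expectation of (11) over $\mathcal E$ is therefore
$$\sum_{k=2}^n\Big(\frac1{t_k}-\frac1{t_{k-1}}\Big)\big(V(\{1,\dots,k-1\})+\mathcal O(\tau^{-1/2})\big).$$
Since $J_t=\{1,\dots,k-1\}$ for $t_k<t\le t_{k-1}$, this equals $\mathcal C_T+\mathcal O(\delta/\sqrt\tau)$. There are finitely many orderings of the agents, so the constants do not depend on the profile. ∎

We now show that the cost is unavoidable. A *protocol* is any rule by which agents compute messages and outputs from their samples, their received messages and independent randomness. Memory, computation and message size are unlimited. Apart from that randomness, the output of agent $i$ is measurable with respect to
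$$\mathcal I=\sigma\big(x_1,\dots,x_T;\ r^j_t,\ t\le t_j,\ j\le n\big),$$
and relaying makes all of $\mathcal I$ available.

A constant output has zero error on one instance, so optimality must be measured over a family. We average over a prior, which may be confined to an arbitrarily small neighborhood of any instance.

**Definition 3.** Fix $\phi$, $\gamma$, $\mathcal X$, the sets $\mathcal R_x$ and, in the Markovian setting, the law of $s_1$. A prior on $(P,p)$ is *regular* if:

- $P$ lies in a compact set of matrices that satisfy Assumption 1 and have support $\mathcal X$;
- $p=(p_x)$ is independent of $P$;
- $p$ has a continuous density $f$ with respect to the uniform law on the product of simplices, compactly supported in its relative interior.

Let $\mathcal B^i_T$ be the least prior-averaged mean squared error of agent $i$ over all protocols. Let $\mathcal B^{\rm c}_T$ be the least over all estimators that see $\xi_1,\dots,\xi_T$. From here on, $\mathbb E$ includes the prior.

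**Theorem 4.** *For every regular prior, in both sampling settings,*
$$\mathcal B^i_T-\mathcal B^{\rm c}_T=\mathbb E\,\mathcal C_T+o(\delta)\qquad\text{as }\tau\to\infty,$$
*uniformly over $T$ and over profiles.*

*Proof.* **Step 1: reveal the missing rewards in order.** For $\tau\le t\le T$, let $\mathcal I_t=\mathcal I\vee\sigma(R_1,\dots,R_t)$ and $\vartheta_t=\mathbb E[\theta^*\mid\mathcal I_t]$. Then $\mathcal I_\tau=\mathcal I$, and $\mathcal I_T$ contains all the data. Posterior means are optimal and form a martingale, so
$$\mathcal B^i_T-\mathcal B^{\rm c}_T=\sum_{t=\tau+1}^T\mathbb E\|\vartheta_t-\vartheta_{t-1}\|^2 .$$
It suffices to prove that, along any sequence of profiles and times $\tau<t\le T$ with $t\to\infty$,
$$t(\vartheta_t-\vartheta_{t-1})-A^{-1}\phi(s_t)\big(\bar r_t-m_{J_t}(\xi_t)\big)\to0\quad\text{in }L^2.\tag{12}$$
Indeed, the $t$th summand is then $(\mathbb EV(J_t)+o(1))/(t(t-1))$, uniformly. By passing to subsequences we may take $J_t=J$ fixed.

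Write $\theta^*=\sum_{y\in\mathcal X}c_y\rho_y$, where $c_y=\mu(y)A^{-1}\phi(s)$ for $y=(s,s')$ and $\rho_y=\mathbb E_{p_y}\bar r$. The likelihood is a function of $P$ times a function of $p$. Therefore
$$\vartheta_t=\sum_y\hat c_y\,\mathbb E[\rho_y\mid\mathcal I_t],\qquad \hat c_y=\mathbb E[c_y\mid x_1,\dots,x_T].$$
The $c_y$ are bounded functions of $\mu$, and $\mu$ is the almost sure limit of the empirical frequencies. By martingale convergence, $\hat c_y\to c_y$.

Put $x=x_t$ and $w=R_t^J$, both of which are known in $\mathcal I_{t-1}$. For $R\in\mathcal R_x$ with $R^J=w$, let $\ell_R=p_x(R\mid R^J=w)$. Bayes' rule gives
$$\mathbb E[\rho_y\mid\mathcal I_t]-\mathbb E[\rho_y\mid\mathcal I_{t-1}]=\frac{\operatorname{Cov}(\rho_y,\ell_R\mid\mathcal I_{t-1})}{\mathbb E[\ell_R\mid\mathcal I_{t-1}]}\bigg|_{R=R_t}.\tag{13}$$

**Step 2: uniform integrability.** Let $\hat p$ consist of the empirical reward laws from the first $t-1$ samples, with any fixed choice at unvisited transitions. It is $\mathcal I_{t-1}$-measurable. The visit counts obey (3) uniformly over the compact set of matrices $P$. Hence, given $(P,p)$, the expectation of $\|\hat p-p\|^8$ is at most $Ct^{-4}$, for every $p$ in the product of simplices.

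On the support of $f$, the functions $\rho_y$ and $\ell_R$ are Lipschitz and $\ell_R\ge c$. So (13) has absolute value at most $C\,\mathbb E[\|p-\hat p\|^2\mid\mathcal I_{t-1}]$. By Jensen's inequality, the left side of (12) is bounded in $L^4$. It remains to prove convergence in probability.

**Step 3: the uniform prior.** Let $\mathbb E_0$ and $\operatorname{Cov}_0$ refer to the posterior of $p$ given $\mathcal I_{t-1}$ when $f$ is replaced by $1$. Under the uniform prior, the marginal law of $R^J$ and the conditional laws of $R$ given each value of $R^J$ are independent Dirichlet vectors. Samples from time $t$ onward reveal only coordinates in $J$, so this independence persists in the posterior.

In particular, $(\ell_R)_R$ is Dirichlet. Its parameters sum to
$$N=\#\{k<t:x_k=x,\ R_k^J=w\}+\#\{R\in\mathcal R_x:R^J=w\}.$$
A Dirichlet vector with mean $q$ and total parameter $N$ has covariance $(\operatorname{diag}q-qq^\top)/(N+1)$. Since $\rho_x=\sum_{w'}p_x(R^J=w')\,m_J(x,w')$, at $R=R_t$ we obtain
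$$\frac{\operatorname{Cov}_0(\rho_y,\ell_R)}{\mathbb E_0\ell_R}=\mathbf 1_{\{y=x\}}\,\frac{\mathbb E_0[p_x(R^J=w)]}{N+1}\,\big(\bar r_t-\mathbb E_0m_J(x,w)\big).\tag{14}$$

The joint law of parameters and data has density at most $\max f$ with respect to its counterpart under the uniform prior. Step 2 therefore gives $\mathbb E_0\|p-\hat p\|^4=\mathcal O_{\mathbb P}(t^{-2})$, so $\mathbb E_0$ concentrates at the true $p$. Also, $N/t-\mu(x)p_x(R^J=w)\to0$ in probability, and $\mu(x)p_x(R^J=w)\ge c$. Thus $t$ times (14) equals
$$\mathbf 1_{\{y=x\}}\,\frac{\bar r_t-m_J(\xi_t)}{\mu(x)}+o_{\mathbb P}(1).\tag{15}$$

**Step 4: the given prior.** The actual posterior has density $\varphi=f/\mathbb E_0f$ with respect to $\mathbb E_0$. The function $f$ is uniformly continuous and almost surely positive at the true $p$. Hence $\mathbb E_0(\varphi-1)^2\to0$ in probability.

Let $X=\rho_y-\mathbb E_0\rho_y$ and $Y=\ell_R-\mathbb E_0\ell_R$. Then $\mathbb E_0X^4=\mathcal O_{\mathbb P}(t^{-2})$ by Step 3. Since $\ell_R$ is a Beta variable or a constant, $\mathbb E_0Y^4\le CN^{-2}$. Hölder's inequality gives
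$$\begin{aligned}&\operatorname{Cov}(\rho_y,\ell_R\mid\mathcal I_{t-1})-\operatorname{Cov}_0(\rho_y,\ell_R)\\&\qquad=\mathbb E_0[(\varphi-1)XY]-\mathbb E_0[(\varphi-1)X]\,\mathbb E_0[(\varphi-1)Y]=o_{\mathbb P}(1/t).\end{aligned}$$
The denominators in (13) and (14) differ by $o_{\mathbb P}(1)$, and the first is at least $c$. So $t$ times (13) also has the form (15). Multiplying by $\hat c_y$ and summing over $y$ proves (12). ∎

**Corollary 1.** *(i) Suppose $t_j=T-d_j$ with fixed lags $d_j$. On a fixed strongly connected graph with one time step per hop, $d_j$ is the distance from $j$ to $i$. Let*
$$\Delta_i=\sum_{k\ge0}V(\{j:d_j\le k\}).$$
*Then, for every instance and every regular prior respectively,*
$$\mathrm{MSE}(\theta_T^{i,\rm rel})-\mathrm{MSE}(\theta^{\rm c}_T)=\frac{\Delta_i}{T^2}+\mathcal O(T^{-5/2}),\qquad \mathcal B_T^i-\mathcal B_T^{\rm c}=\frac{\mathbb E\Delta_i+o(1)}{T^2}.$$

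*(ii) Take any network and any regular prior with $\mathbb EV(J)>0$ for all proper subsets $J$, as holds when every $\mathcal R_x=\{0,r_{\max}\}^n$. Then*
$$\mathcal B^i_T=\mathcal O(T^{-1})\iff\liminf_{T\to\infty}\tau/T>0,\qquad \mathcal B^i_T-\mathcal B^{\rm c}_T=o(T^{-1})\iff\tau/T\to1 .$$
*Under these two conditions, Algorithm 2 has error $\mathcal O(T^{-1})$ and $\operatorname{tr}\Sigma/T+o(T^{-1})$ respectively, on every instance.*

*Proof.* In (i), $J_{T-k}=\{j:d_j\le k\}$, so $\mathcal C_T=\Delta_i/T^2+\mathcal O(T^{-3})$ and $\delta=\mathcal O(T^{-2})$. Apply Theorems 3 and 4.

In (ii), $T\delta=T/\tau-1$ and $\mathcal C_T\le C\delta$. The constants of Lemma 3 are uniform over the prior, so $\mathcal B^{\rm c}_T=\mathcal O(T^{-1})$. Theorems 3 and 4 now give the sufficiency claims.

For necessity, replace each $t_j$ by $\max(t_j,\lfloor\sqrt T\rfloor)$. This can only reduce $\mathcal B_T^i$, and the new minimum $\tau'$ tends to infinity. Theorem 4 gives $T(\mathcal B_T^i-\mathcal B_T^{\rm c})\ge c\,(T/\tau'-1)$ for large $T$. The right side is unbounded if $\liminf\tau/T=0$, and it tends to $0$ only if $\tau/T\to1$. ∎

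On a fixed graph, a network effect of order $T^{-2}$ is thus unavoidable whenever $\mathbb E\Delta_i>0$. Its optimal coefficient depends on the graph only through distances, with no spectral gap or Perron vector. The ratio $\Delta_i/\operatorname{tr}\Sigma$ counts the samples lost, and is a deficiency in the sense of Hodges and Lehmann [20].

When the lags are proportional to $T$, the cost has the form of the efficiency bound for monotone missing data [17]. Theorems 3 and 4 show that it remains exact down to bounded lags, which first-order theory cannot detect.

## IV. Numerical examples

The values below are computed from the formulas, not simulated. If the rewards are independent given the transition, then
$$\mathcal C_T=\frac1{n^2}\sum_j\sigma_j^2\Big(\frac1{t_j}-\frac1T\Big),\qquad \sigma_j^2=\mathbb E_\mu\big[\|A^{-1}\phi(s)\|^2\operatorname{Var}(r^j\mid x)\big].$$

Take one state, $\phi=1$, $\gamma=0.9$, and independent fair $\{0,1\}$ rewards. Then $\sigma_j^2=25$ and $\Sigma=25/n$. The number of samples lost is the mean distance to agent $i$:

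| Graph | Samples lost | $n=20$ | $n=40$ | $n=80$ |
|---|---|---|---|---|
| One-way ring | $(n-1)/2$ | 9.5 | 19.5 | 39.5 |
| Two-way ring, $n$ even | $n/4$ | 5 | 10 | 20 |
| Complete graph | $(n-1)/n$ | 0.95 | 0.975 | 0.9875 |

Suppose instead that the complete graph is available only at times $1,2,4,8,\dots$. Then $\liminf\tau/T=1/2$, so the rate $\mathcal O(T^{-1})$ survives these unbounded silences. Just before an exchange, the ratio of the error to the centralized error tends to $2-1/n$.

## V. Conclusion

Unprojected PP-DTD agrees with single-agent averaged TD up to $\mathcal O(T^{-2})$ in mean squared error, and PP-LSTD agrees with centralized LSTD to the same order. For arbitrary directed networks, $\mathcal C_T$ is the exact asymptotic loss from decentralization.

Our remainder constants are not explicit, and we have not revisited the constant or more slowly decaying step-sizes of [1]. Algorithm 2 discloses rewards and stores tables indexed by transitions and reward values. We leave open whether the exact constant can be attained with messages and memory of size $\mathcal O(d)$.
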